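# Perturbed Counters for Constant-Time Caching with Optimal Small-Loss Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Online Gradient Descent (qOGD) processes a request in constant amortized time. When suitably tuned, it has dynamic regret $O(\sqrt{DT})$ over $T$ unit-size requests, where $D$ is the cache capacity $C$ plus the volume fetched by the comparator. We show that the horizon can be replaced by the comparator's number of misses $L$, with no tuning and the same time complexity. For every comparator, our policy has regret plus switching cost

$$O\big(\sqrt{DL\Lambda}+D\Lambda\big),\qquad \Lambda=\log\Big(2+\min\Big\{C,\frac{T}{L+D}\Big\}\Big).$$

For comparators allowed to fetch at least $C$ objects, we prove a matching lower bound, including the logarithm. In particular, one constant-time policy has $O(\sqrt{DT})$ regret and is $O(\log C)$-competitive. The policy supports heterogeneous sizes and utility weights, never exceeds the capacity, and stores at most one object partially.

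**Keywords:** Caching, Dynamic regret, Small-loss bounds, Competitive analysis

## 1. Introduction

A cache is most useful when a well-chosen content, updated from time to time, would serve nearly all requests. On such workloads, a policy should be judged against the few misses of a good schedule. An error that is small compared with the number of requests can still be much larger than that number of misses.

The two usual guarantees address this only in part. A competitive ratio scales with the cost of the best schedule, but loses a multiplicative factor. A regret bound is additive, but typically grows with the horizon even if the comparator never misses. Guarantees that combine the two views exist [14, 15, 17], but they do not come with the constant time per request that caches need.

Pinillo Esquivel, Alouf, Carra and Neglia [1] recently obtained dynamic regret in constant amortized time with qOGD. Their main bound [1, Theorem 4] has a term proportional to the horizon. Optimizing it requires knowing both the horizon and how much the comparator moves.

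We introduce Adaptive Perturbed Counters (APC), a policy that removes both limitations. We make three contributions.

- **Small-loss guarantee.** APC is given only the capacity, and its dynamic regret scales with the comparator's miss volume (Theorem 3). It recovers the static and $S$-switch rates of qOGD. On some sequences it has fewer misses than every tuning of qOGD by a factor $\Omega(C/\log C)$ (Proposition 1).
- **Constant time.** APC runs in $O(1)$ amortized time under a hard capacity constraint (Theorem 4). The main tool is a family of five-state counters that tracks the offline optimum at all scales of the fetch price, in constant total time per request (Theorem 1).
- **Optimality.** Up to an absolute constant, the bound is minimax optimal jointly in the capacity, the horizon, the miss budget and any fetch budget of at least $C$ (Theorem 5).

Section 2 gives the model and earlier results. Section 3 shows how to track the offline optimum, and Section 4 builds APC. Section 5 states the lower bound. Sections 6 and 7 discuss limitations and conclude.

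## 2. Background and Motivation

Logarithms are in base 2, and asymptotic notation hides only absolute constants. We write $O^\dagger(\cdot)$ for amortized time per request. Arithmetic operations, dictionary operations and random draws have unit cost.

### 2.1. Problem formulation

We use the model of [1], with the largest utility weight normalized to one. The capacity $C$ and the sizes $s_n\le C$, $n\in[N]$, are positive integers. The cache states are

$$\mathcal Y=\{\boldsymbol y:\ \boldsymbol 0\le \boldsymbol y\le \boldsymbol s,\ \|\boldsymbol y\|_1\le C\}.$$

In round $t$ the policy holds $\boldsymbol y_t\in\mathcal Y$ and then sees a request $r_t$ with weight $w_t\in[0,1]$. Requests and weights are fixed in advance, and $\boldsymbol y_1=\boldsymbol 0$.

**Definition 1 (Traffic, misses and fetches).** For an interval $I$ of rounds and a sequence of states $\boldsymbol z$, let

$$W_I=\sum_{t\in I}w_ts_{r_t},\qquad L_I(\boldsymbol z)=\sum_{t\in I}w_t(s_{r_t}-z_{t,r_t}),\qquad P_I(\boldsymbol z)=\sum_{t,\,t+1\in I}\|(\boldsymbol z_{t+1}-\boldsymbol z_t)^+\|_1 .$$

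The hit volume is $H_I(\boldsymbol z)=W_I-L_I(\boldsymbol z)$. The offline optimum at fetch price $K$ is

$$\mathrm{OPT}_K(I)=\min_{\boldsymbol z}\{L_I(\boldsymbol z)+KP_I(\boldsymbol z)\}.$$

For a comparator $\boldsymbol z\in\mathcal Y^T$ and $I=[T]$, we write simply $W$, $L$ and $P$, and we set $D=C+P$.

**Definition 2 (Regret and switching cost).** These are

$$R_T=\mathbb E[L_{[T]}(\boldsymbol y)]-L,\qquad S_T=\tfrac12\,\mathbb E\sum_{t<T}\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1 .$$

The *cost* of a policy is its miss volume plus all the volume it fetches, including in response to the last request. The cache starts empty, so it evicts no more than it fetches. Hence $R_T+S_T\le\mathbb E[\mathrm{cost}]-L$.

### 2.2. Regret guarantees for caching

For the rest of this section, sizes and weights equal one. Paschos et al. [2] obtained $O(\sqrt{CT})$ static regret. Later work considered perturbed-leader policies [3, 4], logarithmic time per request [5] and moving comparators [6]. For integral comparators that fill the cache, the optimally tuned bound of qOGD is $\Theta(\sqrt{DT})$.

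In general online learning, an unknown path length is usually handled by running $O(\log T)$ learners [7]. This number can be reduced to $O(\log\log T)$ at some loss in regret [8]. Recent algorithms also handle movement costs [9, 10, 11]. Their bounds grow with the horizon or with the cumulative gradient norms, and in caching every request has a gradient of norm one. Small-loss bounds against moving comparators are known for prediction with expert advice [12].

### 2.3. Competitive guarantees for caching

The optimal randomized competitive ratio of paging is $\Theta(\log C)$ [13]. Blum, Burch and Kalai [14] allowed the offline schedule to pay $1/r$ for a miss instead of fetching, and obtained the ratio $O(r+\log C)$. Bansal, Buchbinder and Naor [15] improved it to $r+O(\log C)$; see also [16].

The result of [15] is the closest to our regret bound. Tuning $r$ to $L$ and $P$ gives, apart from an additive constant, an excess cost $O(\sqrt{PL\log C}+P\log C)$. A tuned, horizon-free bound for unit sizes is therefore not new.

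Daniely and Mansour [17] combined an $O(\log C)$ ratio with static regret $O(C\sqrt{|I|\log(NT)})$ on every interval $I$, in time $\mathrm{poly}(N,\log T)$ per request.

### 2.4. Motivation

Table 1 compares the dynamic guarantees. Neither of the first two bounds implies the other. The third implies both, and it is smaller than both when $T/(L+D)$ is large but subpolynomial in $C$.

*Table 1: Dynamic guarantees for unit sizes and weights.*

| Policy | Order of the regret | Tuned to | $O^\dagger(1)$ time |
|---|---|---|---|
| Primal-dual [15] | $\sqrt{PL\log C}+P\log C+\text{const.}$ | $L,P$ | not shown |
| qOGD [1] | $\sqrt{DT}$ | $T,P$ | ✓ |
| APC (§4) | $\sqrt{DL\Lambda}+D\Lambda$ | nothing | ✓ |

A sharper analysis of qOGD cannot close this gap, as Appendix A shows.

**Proposition 1 (qOGD against a comparator without misses).** *Let $p\ge C\ge2$. There is a sequence of $T=pC^2$ requests to $C+1$ objects that admits a comparator with $L=0$ and $P<p$, and on which qOGD has miss volume $\Omega(pC)$ for every step size and granularity.*

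On this sequence, APC has expected cost $O(p\log C)$.

## 3. Beyond Ensembles: Tracking the Offline Optimum with Clipped Counters

Running one learner per step size takes too long. We instead estimate how well each learner would perform, by estimating the offline optimum at the corresponding fetch price. Until the last step of the proof of Theorem 3, we assume $w_t=1$.

We add a dummy object $0$ of size $C+1$, which is never requested and represents empty space. Deleting its coordinate from a sequence of states preserves the misses and does not increase the fetches. We write $s\{g>h\}$ for the total size of the objects $n$ with $g_n>h$, and similarly for other conditions.

Algorithm 1 uses the increment-and-sweep mechanism of Misra and Gries [18], which also underlies qOGD.

> **Algorithm 1: Clipped counters, with integer parameter $h\ge1$**
>
> Set $g_0=h$, all other counters to $0$, and the credit to $U=0$. On a request for $n$:
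>
> 1. (*Overflow*) If $g_n=2h$, add $s_n$ to $U$ and end the round.
> 2. (*Increment*) Otherwise, add $1$ to $g_n$.
> 3. (*Sweep*) If now $s\{g>h\}>C$, subtract $1$ from every positive counter and add $C$ to $U$.

Between requests,

$$s\{g>h\}\le C<s\{g\ge h\}.\tag{1}$$

Indeed, after a sweep no counter exceeds its value before the request, and the counters that triggered the sweep are still at least $h$. A round without a sweep clearly preserves (1).

Let $\boldsymbol g_t$ be the counters before request $t$, and let $U(I)$ be the credit earned during $I$.

**Definition 3 (Tight state).** A state $\boldsymbol z_t$ is *tight* for round $t$ if:

- $\|\boldsymbol z_t\|_1=C$;
- at an overflow, it holds all of $r_t$;
- at a sweep, it holds nothing of any object whose counter is zero just before the sweep.

**Lemma 1 (Credit and hits).** *For every interval $I$ and every sequence of states $\boldsymbol z$,*

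$$H_I(\boldsymbol z)\le U(I)+\sum_{t\in I}\langle\boldsymbol g_{t+1}-\boldsymbol g_t,\boldsymbol z_t\rangle,\tag{2}$$

*with equality if all the states are tight. Moreover, for any vectors $\boldsymbol a_t$ with entries in $[0,\alpha]$,*

$$\Big|\sum_{t\in I}\langle\boldsymbol a_{t+1}-\boldsymbol a_t,\boldsymbol z_t\rangle\Big|\le\alpha\,(C+P_I(\boldsymbol z)).\tag{3}$$

*Proof.* An overflow adds $s_{r_t}\ge z_{t,r_t}$ to the right side of (2). An increment adds $z_{t,r_t}$. A sweep adds $C$ minus the volume held on positive counters, which is nonnegative. Both inequalities are equalities for a tight state.

For $I=\{p,\dots,q\}$, the sum in (3) equals

$$\langle\boldsymbol a_{q+1},\boldsymbol z_q\rangle-\langle\boldsymbol a_p,\boldsymbol z_p\rangle-\sum_{t=p}^{q-1}\langle\boldsymbol a_{t+1},\boldsymbol z_{t+1}-\boldsymbol z_t\rangle\ \ge\ -\alpha(C+P_I(\boldsymbol z)).$$

Replacing $\boldsymbol a_t$ by $\alpha\boldsymbol 1-\boldsymbol a_t$ gives the other direction. □

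**Definition 4 (Monitor).** The *monitor with period $b$* marks every $b$-th request for each object. It runs Algorithm 1 with $h=2$ on the marked requests only. Its estimate on an interval $I$ is $M_b(I)=W_I-b\,U(I)$.

A monitor processes at most a $1/b$ fraction of the requests. Still, up to a factor five in the fetch price, its error does not grow with the length of the interval.

**Theorem 1 (Accuracy of a monitor).** *For every interval $I$ during which the monitor runs,*

$$\mathrm{OPT}_b(I)-5bC\ \le\ M_b(I)\ \le\ \mathrm{OPT}_{5b}(I)+5bC .$$

*Proof.* Let $\hat H(\boldsymbol z)$ be the hit volume on the marked requests in $I$. Applying (3) to the request counts modulo $b$ gives

$$|H_I(\boldsymbol z)-b\hat H(\boldsymbol z)|\le b\,(C+P_I(\boldsymbol z)).\tag{4}$$

*Upper bound.* Restricting $\boldsymbol z$ to the marked requests does not increase its fetch volume. Lemma 1 therefore gives $\hat H(\boldsymbol z)\le U(I)+4(C+P_I(\boldsymbol z))$. By (4), every $\boldsymbol z$ satisfies $M_b(I)\le L_I(\boldsymbol z)+5b(C+P_I(\boldsymbol z))$.

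*Lower bound.* Number the marked requests in $I$ as $1,\dots,q$. We build tight states backward in time, starting from any $\boldsymbol z_{q+1}$ of volume $C$. We obtain $\boldsymbol z_t$ from $\boldsymbol z_{t+1}$ as follows.

- At an overflow, complete the requested object with volume taken from objects with $g\le h$. There is enough such volume because $s\{g>h\}\le C$.
- At a sweep, consider the counters just before it. Move all the volume on zero counters to objects with $g>h$. There is enough room because $s\{g>h\}>C$ at that moment.
- Otherwise, change nothing.

Let $v_t$ be the volume moved. In each case $\langle\boldsymbol g_{t+1},\boldsymbol z_t-\boldsymbol z_{t+1}\rangle\ge hv_t=2v_t$. Equality in (2) and summation by parts give

$$\hat H(\boldsymbol z)=U(I)+\langle\boldsymbol g_{q+1},\boldsymbol z_{q+1}\rangle-\langle\boldsymbol g_1,\boldsymbol z_1\rangle+\sum_{t=1}^q\langle\boldsymbol g_{t+1},\boldsymbol z_t-\boldsymbol z_{t+1}\rangle\ge U(I)-4C+2\sum_{t=1}^q v_t .$$

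Extend $\boldsymbol z$ to the unmarked requests without further moves, so that $P_I(\boldsymbol z)\le\sum_tv_t$. By (4), $H_I(\boldsymbol z)\ge bU(I)+bP_I(\boldsymbol z)-5bC$. Equivalently, $L_I(\boldsymbol z)+bP_I(\boldsymbol z)\le M_b(I)+5bC$. □

## 4. Our Algorithm: Adaptive Perturbed Counters (APC)

APC has three layers. A base policy manages the cache (Section 4.1). Monitors select its step size (Section 4.2). A sequence of epochs adapts the remaining parameters (Section 4.3). Only one base policy runs at any time.

### 4.1. Perturbed counters

The base policy follows a perturbed leader [19, 3], with clipped counters in place of request counts. It has integer parameters $B\ge8$ and $\lambda\ge1$, where $1/B$ acts as a step size. Let $h=\lambda B$.

Each object, including the dummy, has an independent perturbation $\theta_n=BX_n+X_n'$. Here $X_n'$ is uniform on $\{0,\dots,B-1\}$, and $X_n$ is an independent variable on $\{0,\dots,\lambda-1\}$ with $\Pr(X_n\le a)=2^{a+1-\lambda}$. Thus $0\le\theta_n<h$. Since $\Pr(X_n=a)=\Pr(X_n<a)$ for $1\le a<\lambda$, every integer $v$ satisfies

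$$\Pr(\theta_n=v)\le\frac{\Pr(\theta_n<v)+2^{1-\lambda}}{B}.\tag{5}$$

The *key* of object $n$ is $k_n=g_n+\theta_n$. The object is *cached* if $y_n>0$, *incomplete* if $y_n<s_n$, and *split* if both hold.

> **Algorithm 2: Perturbed counters, PC$(B,\lambda)$**
>
> Start with $y_0=C$, and run Algorithm 1 with $h=\lambda B$. Whenever an increment raises $k_n$ from $k$ to $k+1$, do the following before any sweep:
>
> 1. Call the other cached objects with key $k$ *donors*.
> 2. Move volume to $n$ from one donor after another, starting with a split donor if there is one. Stop when $n$ is complete or no donor is left.

Call the cache *sorted* if no cached object has a smaller key than an incomplete object.

**Lemma 2 (Structure of the cache).** *The cache is sorted between requests and also just after each transfer. Every $\boldsymbol y_t$ is tight and integer-valued, and has at most one split object. Its cached objects have keys at least $h$.*

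*Proof.* The initial cache is sorted. Suppose it is sorted before a request for $n$. By (1), some object with $g\ge h$ is incomplete. So all cached objects have keys at least $h$, and hence positive counters. This gives tightness at a sweep.

At an overflow, $k_n\ge2h$. If $n$ were incomplete, all cached objects would have keys at least $2h$, and hence counters above $h$. This would give $s\{g>h\}>C$, contrary to (1). So the state is tight at an overflow too.

An increment keeps the cache sorted if $n$ is complete or there is no donor. Otherwise, all cached keys are at least $k$, and all incomplete objects other than $n$ have keys at most $k$. Both facts survive the transfer, and $n$ stays incomplete only if no donor remains. The cache is therefore sorted after the transfer.

Just before a sweep, $s\{g>h\}>C$, so all cached keys are at least $h+1$. The sweep lowers every key by one, except those of objects with zero counters, which are below $h$. The cache remains sorted.

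Finally, a split object has the smallest cached key. When volume is moved, it is therefore either $n$ or the first donor. Afterwards, if $n$ is complete, only the last donor used can be split. Otherwise only $n$ can be split. All volumes moved are integers. □

Define

$$\delta_\lambda=\begin{cases}2^{1-\lambda}&\text{if }2^\lambda<48C^2,\\ 0&\text{otherwise.}\end{cases}$$

Consider a fresh run of PC$(B,\lambda)$ on an interval $I$. Let $\bar L$ and $\bar A$ be its expected miss volume and expected fetch volume. The next lemma is proved in Appendix B.

**Lemma 3 (Fetches are controlled by misses).** $\bar A\le\frac2B\,(2\bar L+hC+\delta_\lambda W_I)$.

**Theorem 2 (Cost of perturbed counters).** *Let $K=2\lambda B$. A fresh run of PC$(B,\lambda)$ on $I$ satisfies*

$$\mathbb E[\mathrm{cost}]\le\mathrm{OPT}_K(I)+\frac{16}{B}\big(\mathrm{OPT}_K(I)+\delta_\lambda W_I\big)+5KC .$$

*Proof.* Let $A$ be the total volume transferred. Volume moves between objects with positive counters whose keys differ by one. Hence $\sum_t\langle\boldsymbol k_{t+1},\boldsymbol y_{t+1}-\boldsymbol y_t\rangle=A$.

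The product $\langle\boldsymbol k,\boldsymbol y\rangle$ starts at most $2hC$ and ends at least $hC$. Keys and counters have the same increments. So equality in (2) and summation by parts give

$$H_I(\boldsymbol y)\ge U(I)-hC-A.$$

By Lemma 1, every comparator has $H_I(\boldsymbol z)\le U(I)+2h(C+P_I(\boldsymbol z))$. Therefore

$$\bar L\le\mathrm{OPT}_K(I)+3hC+\bar A.$$

Substituting this into Lemma 3 and using $B\ge8$ gives

$$\bar A\le\frac{8\,\mathrm{OPT}_K(I)+28hC+4\delta_\lambda W_I}{B}.$$

The claim follows from $\bar L+\bar A\le\mathrm{OPT}_K(I)+3hC+2\bar A$. □

### 4.2. Selecting the step size

An epoch has parameters $\lambda$ and $V\ge C\lambda$, where $V$ is a budget for the miss volume. Let $J\ge0$ be the least integer with $25^JC\lambda\ge V$. For the *levels* $i=0,\dots,J$, set

$$B_i=5^{J+2-i},\qquad K_i=2\lambda B_i,\qquad\text{and let}\quad u=CK_0 .$$

These choices give

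$$\sqrt{V/(C\lambda)}\le5^J\le5\sqrt{V/(C\lambda)},\qquad u\le250\sqrt{C\lambda V}\le 250V.\tag{6}$$

The epoch starts one monitor for each period $K_i$. It is divided into *blocks*, and a block ends as soon as its traffic reaches $u$. Each block thus has traffic at most $2u$. In the analysis, a final unfinished block counts as a block.

Let $W(q)$ and $M_{K_i}(q)$ be the traffic and the estimates over the first $q$ blocks. Set $d_i=M_{K_i}-M_{K_{i+1}}$ for $i<J$, and $d_J=M_{K_J}$. Define

$$\mu_i(q)=\sum_{j=i}^J\ \max_{0\le q'\le q}d_j(q'),\qquad \kappa_i(q)=\frac{16}{B_i}\big(\mu_i(q)+\delta_\lambda W(q)\big),\qquad G_i=\mu_i+2\kappa_i .$$

Here $\mu_i$ is a monotone version of the estimate, and $\kappa_i$ estimates the overhead in Theorem 2. The score $G_i$ counts this overhead twice, and the second copy will pay for changes of level. All these quantities are determined by the requests alone.

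We write $\Delta$ for an increment over one block. We write $\mu_i(I)$ and $\kappa_i(I)$ for increments over a union $I$ of consecutive blocks.

**Lemma 4 (Ordered estimates).** *In every block, $10u\ge\Delta\mu_0\ge\dots\ge\Delta\mu_J\ge0$, and $0\le\Delta G_i\le26u$ for all $i$. For every union $I$ of consecutive blocks,*

$$\mathrm{OPT}_{K_i}(I)-13K_iC\le\mu_i(I)\le\mathrm{OPT}_{5K_i}(I)+13K_iC.\tag{7}$$

*Proof.* The ordering holds because running maxima are nondecreasing. For $i<J$ we have $K_i=5K_{i+1}$, so Theorem 1 gives

$$M_{K_{i+1}}(I)\le\mathrm{OPT}_{K_i}(I)+K_iC\le M_{K_i}(I)+6K_iC.$$

It also gives $M_{K_J}(I)\ge-5K_JC$. Thus each $d_i$ is within $6K_iC$ of its running maximum. Summing over levels,

$$0\le\mu_i(q)-M_{K_i}(q)\le8K_iC.$$

Together with Theorem 1, this proves (7). An estimate never exceeds the traffic, so $\Delta\mu_i\le2u+8u$. Finally, $B_i\ge25$ gives $\Delta\kappa_i\le8u$. □

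We select the level by a second perturbed leader, with level-dependent penalties in the spirit of [20].

> **Algorithm 3: One epoch, with parameters $(V,\lambda)$**
>
> 1. Draw independent $\xi_i\sim\mathrm{Exp}(1)$. Set $\sigma_i=120u(i+1)$ and $Z_i=\sigma_i(i+1-\xi_i)$.
> 2. After $q\ge0$ blocks, let $i_q=\arg\min_i\{G_i(q)+Z_i\}$.
> 3. Serve block $q+1$ with PC$(B_{i_q},\lambda)$. If $q=0$ or $i_q\ne i_{q-1}$, first empty the cache and start a fresh run.
> 4. At the end of the block, take a *miss exit* if $\mu_J\ge V$. Otherwise take a *traffic exit* if $\delta_\lambda W(q+1)\ge V$. Otherwise return to Step 2.

A single restart can cost $\Theta(u)$, which is of the order of the whole regret we allow against a static comparator. The ordering in Lemma 4 makes restarts affordable: the leader can lose to a lower level only through the growth of its own overhead. Appendix C uses this to prove the following lemma.

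**Lemma 5 (Cost of selection).** *In an epoch with $Q$ blocks, every level $j$ satisfies*

$$\mathbb E[\mathrm{cost}]\le G_j(Q)+271\,u\,(j+1)^2 .$$

**Lemma 6 (Regret in an epoch).** *If the epoch occupies the interval $I$, then for every comparator $\boldsymbol z\in\mathcal Y^T$,*

$$\mathbb E[\mathrm{cost}]\le L_I(\boldsymbol z)+O\big(\sqrt{D\lambda V}\big).$$

*Proof.* The exit rules, Lemma 4 and (6) give $\mu_J(Q)=O(V)$ and $\delta_\lambda W_I=O(V)$. Apply Lemma 5 with $j=J$, using $(J+1)^2\le5^J$ and (6). This gives $\mathbb E[\mathrm{cost}]\le c_1V$ for an absolute constant $c_1$. The claim follows if $L_I(\boldsymbol z)\ge c_1V$ or $D\lambda\ge V$.

Otherwise, let $\beta=\sqrt{V/(D\lambda)}\in(1,5^J]$, and choose $j$ with $\beta\le5^{J-j}<5\beta$. Then $B_j=\Theta(\beta)$, and (7) gives

$$\mu_j(Q)\le L_I(\boldsymbol z)+13K_jD=L_I(\boldsymbol z)+O\big(\sqrt{D\lambda V}\big).$$

In particular $\mu_j(Q)=O(V)$, so $\kappa_j(Q)=O(V/\beta)=O(\sqrt{D\lambda V})$. Moreover,

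$$(j+1)^2\le5^j\le 5^J/\beta\le5\sqrt{D/C},$$

so $u(j+1)^2=O(\sqrt{D\lambda V})$. Lemma 5 at level $j$ completes the proof. □

### 4.3. The complete policy

> **Algorithm 4: APC**
>
> Forward request $t$ independently with probability $w_t$. Other requests cause no update. On the forwarded requests, run successive epochs, starting from $(V,\lambda)=(8C,8)$.
>
> - After a miss exit, replace $(V,\lambda)$ by $(4V,\ \max\{8,\lambda-4\})$.
> - After a traffic exit, replace $(V,\lambda)$ by $(\max\{V,2C\lambda\},\ 2\lambda)$.

Both updates preserve $V\ge C\lambda$. We can now state the main result.

**Theorem 3 (Small-loss dynamic regret of APC).** *Every state of APC lies in $\mathcal Y$ and has at most one split object. For unit sizes, every state is integral. For all horizons, requests, weights and comparators $\boldsymbol z\in\mathcal Y^T$,*

$$R_T+S_T\ \le\ \mathbb E[\mathrm{cost}]-L\ \le\ O\big(\sqrt{DL\Lambda}+D\Lambda\big),\qquad \Lambda=\log\Big(2+\min\Big\{C,\frac{W}{L+D}\Big\}\Big).$$

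*Proof.* The claims about states follow from Lemma 2. We show that, for every real $\ell\ge1$,

$$\mathbb E[\mathrm{cost}]-L\le O\Big(\sqrt{DL\ell}+D\ell+\mathbb 1\{2^\ell<C\}\sqrt{DW2^{-\ell}}\Big).\tag{8}$$

The theorem follows by taking $\ell=\Lambda$, because $2^\Lambda<C$ implies $W2^{-\Lambda}\le L+D$.

*Summing over epochs.* First let all weights equal one. The epochs are then deterministic. A miss exit quadruples $V$ and at most halves $\lambda$. A traffic exit doubles $\lambda$ and does not decrease $V$. So $\lambda V$ at least doubles at each exit. By Lemma 6,

$$\mathbb E[\mathrm{cost}]-L\le O\big(\sqrt{D\lambda V}\big),\tag{9}$$

where $(V,\lambda)$ are the parameters of the last epoch.

*Bounding the parameters.* The following three properties hold initially and are preserved.

**(a)** $V\le4L+5200\lambda D$. At a miss exit, (7) and $K_J=50\lambda_{\rm old}$ give $V_{\rm old}\le L+650\lambda_{\rm old}D$, and $\lambda_{\rm old}\le2\lambda_{\rm new}$. At a traffic exit, $\lambda$ grows, and $V$ either is unchanged or becomes $C\lambda_{\rm new}$.

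**(b)** $\lambda\le12+4\log C$. Only a traffic exit raises $\lambda$, and it requires $2^{\lambda_{\rm old}}<48C^2$.

**(c)** Either $\lambda=8$ or $V2^{\lambda/2}\le4W$. At a traffic exit, $V_{\rm old}2^{\lambda_{\rm old}}\le2W$ and $V_{\rm new}\le2V_{\rm old}$. A miss exit with $\lambda_{\rm new}>8$ leaves $V2^{\lambda/2}$ unchanged.

If $\lambda\le16\ell$, then (a) gives $\lambda V=O(\ell L+\ell^2D)$. If $\lambda>16\ell$, then (b) gives $2^\ell<C$, and (c) gives $\lambda V\le4W\lambda2^{-\lambda/2}\le4W2^{-\ell}$. In both cases (9) implies (8).

*General weights.* Condition on the set of forwarded requests, and apply (8) to that sequence with unit weights. The restricted comparator fetches at most $P$. Its expected miss volume is $L$, and the expected forwarded traffic is $W$.

The state $\boldsymbol y_t$ is independent of whether request $t$ is forwarded. Hence the expected cost on the forwarded sequence equals the expected cost on the weighted sequence. The right side of (8) is concave in $(L,W)$, so Jensen's inequality completes the proof. □

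**Corollary 1 (Regret and competitiveness together).** *APC satisfies all of the following.*

1. *$R_T\le O(\sqrt{DW})$. In particular, its regret against comparators that switch $S$ times is $O(\sqrt{s_{\max}C(S+1)T})$, for all $S$ at once.*
2. *For all $\epsilon\in(0,1]$ at once, $\mathbb E[\mathrm{cost}]\le(1+\epsilon)L+O(D\log(2+C)/\epsilon)$.*
3. *For unit sizes and weights, if some paging schedule has $F$ faults, then $\mathbb E[\mathrm{cost}]=O((F+C)\log(2+C))$.*

*Proof.* We have $L\Lambda=O(W)$ and $D\Lambda=O(D+\sqrt{DW})$. This gives $R_T\le O(\sqrt{DW})$ when $D\le W$, and $R_T\le W$ covers the other case. A comparator with $S$ switches has $D\le C(S+1)$, and $W\le s_{\max}T$.

Item 2 follows from the inequality of arithmetic and geometric means. For item 3, a paging schedule is a comparator with $L=0$ and $P\le F$. □

**Theorem 4 (Time complexity of APC).** *APC can be implemented in $O(T)$ total time for every outcome of its random draws.*

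*Proof.* For Algorithm 1, maintain a list of the positive counters and the total $s\{g>h\}$. Each decrement of a real object is charged to an earlier increment, as in [1, Theorem 6]. The dummy adds $O(1)$ time per sweep.

For Algorithm 2, draw $\theta_n$ at the first request for $n$ in the run. Keep the cached objects in buckets indexed by their key plus the number of sweeps so far. Sweeps do not change these indices, because cached objects have positive counters. One lookup finds the donors. Each completely evicted real object is charged to the request that inserted it. Discarding the data structures at a restart costs no more than building them.

For the monitors, keep one request count per object in the epoch. Test its divisibility by $K_J,K_{J-1},\dots$ until the first failure. The total number of marks is at most $\sum_i1/K_i<1$ times the number of requests in the epoch.

Updating the scores takes $O(J+1)$ time per complete block, and such a block has at least $K_0\ge J+1$ requests. Finally, $J$ starts at zero and grows by at most one between epochs. Initializing an epoch can therefore be charged to the preceding block. □

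## 5. Optimality

For fixed $\ell$, the bound (8) increases with $L$ and $D$. Theorem 3 thus also bounds the regret against the class of all comparators with miss volume at most $L$ and fetch volume at most $P$. The next result, proved in Appendix D, matches this bound.

**Theorem 5 (Lower bound).** *Let sizes and weights equal one, and let $N\ge2C$. Fix budgets $L\ge0$ and $P\ge C$, and a horizon $T\ge2(L+P)$. For every policy, there are $T$ requests and an integral comparator within both budgets such that*

$$R_T=\Omega\big(\sqrt{DL\Lambda}+D\Lambda\big),\qquad D=C+P,\quad \Lambda=\log\Big(2+\min\Big\{C,\frac{T}{L+D}\Big\}\Big).$$

*This holds even if the policy is fractional and randomized, and knows $L$, $P$ and $T$.*

The lower bound charges the policy nothing for updating its cache. In this range, APC therefore loses only a constant factor against policies with free updates, unlimited computation and knowledge of the budgets.

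## 6. Discussion and Future Work

### 6.1. Regret refinements

Theorem 5 assumes $P\ge C$ and unit sizes. We do not claim that $\Lambda$ is necessary against nearly static comparators, or that it is optimal for every size profile.

Our bound uses $\ell_1$ quantities. The bound of [1, Theorem 4] can be smaller for very diffuse fractional comparators or very uneven weights. We also do not prove regret bounds on every interval, as [17] does.

### 6.2. Implementation

The constants were chosen to keep the proofs short, and they are much larger than those of qOGD. We have not evaluated APC on traces. The policy keeps metadata for every object requested in the current epoch, and its time bound is amortized. Reducing the memory and avoiding cache flushes are natural next steps.

## 7. Conclusion

The dynamic regret of a constant-time caching policy can scale with the comparator's misses rather than with the number of requests. APC achieves this without tuning, at the minimax rate for fetch budgets of at least $C$. It does so by estimating the offline optimum on thinned request streams, so that only one caching policy needs to run.

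## References

[1] I. Pinillo Esquivel, S. Alouf, D. Carra, G. Neglia. Quantized online gradient descent for constant-time caching with dynamic regret guarantees.

[2] G. S. Paschos, A. Destounis, L. Vigneri, G. Iosifidis. Learning to cache with no regrets. *INFOCOM*, 2019.

[3] R. Bhattacharjee, S. Banerjee, A. Sinha. Fundamental limits on the regret of online network-caching. *Proc. ACM Meas. Anal. Comput. Syst.* 4(2), 2020.

[4] S. Mukhopadhyay, A. Sinha. Online caching with optimal switching regret. *ISIT*, 2021.

[5] D. Carra, G. Neglia, X. Zhang. Low-complexity online learning for caching. *Computer Networks* 273, 2025.

[6] S. Zhou et al. Caching in dynamic environments: A near-optimal online learning approach. *IEEE Trans. Multimedia* 25, 2023.

[7] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

[8] Z. Lu, E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646.

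[9] H. Qiu, A. Jacobsen, E. Esposito, M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902.

[10] A. Jacobsen, E. Esposito, H. Qiu, M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740.

[11] N. Mhaisen, G. Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556.

[12] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz. Mirror descent meets fixed share (and feels no regret). *NeurIPS*, 2012.

[13] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. *J. Algorithms* 12, 1991.

[14] A. Blum, C. Burch, A. Kalai. Finely-competitive paging. *FOCS*, 1999.

[15] N. Bansal, N. Buchbinder, J. Naor. Towards the randomized $k$-server conjecture: A primal-dual approach. *SODA*, 2010.

[16] N. Buchbinder, S. Chen, J. Naor, O. Shamir. Unified algorithms for online learning and competitive analysis. *COLT*, 2012.

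[17] A. Daniely, Y. Mansour. Competitive ratio vs regret minimization: Achieving the best of both worlds. *ALT*, 2019.

[18] J. Misra, D. Gries. Finding repeated elements. *Sci. Comput. Program.* 2, 1982.

[19] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71, 2005.

[20] M. Hutter, J. Poland. Adaptive online prediction by following the perturbed leader. *J. Mach. Learn. Res.* 6, 2005.

## Appendix A. A hard sequence for qOGD

*Proof of Proposition 1.* We use two properties of [1, Algorithm 5]. An object grows only when it is requested, and by at most the amount just missed. Each eviction step removes the same amount from every cached object.

Take $C-1$ permanent objects and two others that alternate between phases. Each of $p$ phases makes $C$ passes over the permanent objects and its own alternating object. Holding these $C$ objects in each phase gives $L=0$ and $P=p-1$.

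Call a pass *cheap* if qOGD misses at most $0.1$ in it. At the start of a cheap pass, the objects of the phase occupy at least $C-0.1$. So each of them has at least $0.9$ cached, and the remaining object has at most $0.1$.

Consider two consecutive phases. If one has no cheap pass, its miss volume is at least $C/10$. Otherwise choose a cheap pass in each. Between the starts of these passes, the earlier alternating object loses at least $0.8$. Every permanent object either loses as much or is absent at some moment. Since it ends with at least $0.9$, it gains at least $0.7$ in total, and so it misses at least $0.7$.

Each pair of phases therefore has miss volume at least $\min\{C/10,\ 0.7(C-1)\}=C/10$. □

## Appendix B. Fetch volume of perturbed counters

*Proof of Lemma 3.* The counters do not depend on the perturbations. Consider a request for $n$ that is not an overflow, and use the keys before the increment.

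Give each unit of volume the key of its object. For $j\in[s_n]$, let $\tau_j$ be the $(C-j+1)$-th largest key among the units of the other objects. It exists because of the dummy, and it is independent of $\theta_n$. In a sorted cache of volume $C$,

$$k_n>\tau_j\ \Rightarrow\ y_n\ge j,\qquad\qquad k_n<\tau_j\ \Rightarrow\ y_n<j .$$

Indeed, if $y_n<j$, then $n$ is incomplete and some cached unit of another object has key at most $\tau_j$, so $k_n\le\tau_j$. If $y_n\ge j$, then $n$ is cached and some absent unit of another object has key at least $\tau_j$, so $k_n\ge\tau_j$.

Apply these implications before the increment and after the transfer. The $j$-th unit of $n$ is missed whenever $k_n<\tau_j$. It is fetched only if $k_n\in\{\tau_j-1,\tau_j\}$. By (5), it is fetched with probability at most $\frac2B\big(\Pr(k_n<\tau_j)+2^{1-\lambda}\big)$. Summing over units and requests,

$$\bar A\le\tfrac2B\big(\bar L+2^{1-\lambda}W^\circ\big),\tag{B.1}$$

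where $W^\circ$ is the traffic of the requests that are not overflows. This proves the lemma when $2^\lambda<48C^2$.

Now suppose $2^\lambda\ge48C^2$. Call a request for $n$ *low* if $g_n\le h$ before it, and let $\nu$ be the number of low requests.

At a low request, (1) lets us add to $n$ other objects with counters at least $h$ until the total size exceeds $C$. The resulting set has at most $C+1$ objects. With probability at least $1/(C+1)$, the perturbation $\theta_n$ is a minimum over this set, and then $k_n\le\tau_{s_n}$. By (5),

$$\frac1{C+1}\le\Pr(k_n\le\tau_{s_n})\le2\Pr(k_n<\tau_{s_n})+2^{1-\lambda}.$$

A low request therefore has expected miss volume at least $1/(8C)$, and so $\nu\le8C\bar L$.

The low requests have traffic at most $C\nu$. For the others, consider $\Phi=\sum_ns_n(g_n-h)^+$, which starts at zero and ends at most $hC$. A request for $n$ that is neither low nor an overflow raises $\Phi$ by $s_n$. Only sweeps lower $\Phi$, each by at most $2C$, and sweeps occur only at low requests. Hence

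$$W^\circ\le hC+3C\nu\le hC+24C^2\bar L.$$

It follows that $2^{1-\lambda}W^\circ\le hC+\bar L$, and (B.1) gives the claim. □

## Appendix C. Cost of selecting the level

*Proof of Lemma 5.* Define $i_Q$ as in Algorithm 3, although no block uses it. Ties have probability zero. Set

$$\Gamma(q)=\min_i\{G_i(q)+Z_i\},\qquad \chi=|\{q\in[Q]:i_q\ne i_{q-1}\}|,\qquad \kappa^*=\sum_{q=1}^Q\Delta\kappa_{i_{q-1}}(q).$$

*Cost of the runs.* Condition on $\boldsymbol\xi$. The runs are then fixed intervals, and there are at most $\chi+1$ of them. By Theorem 2 and (7), a run on $I$ at level $i$ has expected cost at most $\mu_i(I)+\kappa_i(I)+31u$.

If $i_q=i_{q-1}$, then $\Delta G_{i_{q-1}}(q)=\Delta\Gamma(q)$. Otherwise $\Delta G_{i_{q-1}}(q)\le26u$ and $\Delta\Gamma(q)\ge0$. Since $\mu_i+\kappa_i=G_i-\kappa_i$,

$$\mathbb E[\mathrm{cost}]\le\mathbb E\big[\Gamma(Q)-\Gamma(0)-\kappa^*+57u\chi\big]+31u.\tag{C.1}$$

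*The lead.* The *lead* after block $q$ is the second smallest perturbed score minus the smallest, taken to be infinite if $J=0$. Fix $i$ and all the variables $\xi_{i'}$ with $i'\ne i$. The event $i_q=i$ has the form $\xi_i>x$, and on it the lead is $\sigma_i(\xi_i-x)$. By memorylessness, given $i_q=i$, the lead stochastically dominates an exponential variable with mean $\sigma_i$.

*Changes of level.* For $i'<i$, Lemma 4 gives $\Delta G_i-\Delta G_{i'}\le2\Delta\kappa_i$. So the level can drop from $i$ only if its lead was at most $2\Delta\kappa_i$. Therefore

$$\Pr(i_q<i\mid i_{q-1}=i)\le\frac{2\Delta\kappa_i(q)}{\sigma_i}.$$

Also,

$$\mathbb 1\{i_q\ne i_{q-1}\}\le(i_q-i_{q-1})+(i_{q-1}+1)\,\mathbb 1\{i_q<i_{q-1}\}.$$

Summing over $q$ and using $\sigma_i=120u(i+1)$ yields

$$\mathbb E\chi\le\mathbb E\,i_Q+\frac{\mathbb E\kappa^*}{60u}.\tag{C.2}$$

*Endpoints.* We always have $\Gamma(Q)\le G_j(Q)+Z_j$. If $i_Q\ne j$, the gap is at least the lead. Since $\mathbb EZ_j=j\sigma_j$,

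$$\mathbb E\Gamma(Q)\le G_j(Q)+j\sigma_j-\sum_{i\ne j}\sigma_i\Pr(i_Q=i)\le G_j(Q)+120u(j+1)^2-120u\,\mathbb E\,i_Q.\tag{C.3}$$

At the start,

$$-\mathbb E\Gamma(0)\le\sum_i\mathbb E(-Z_i)^+=\sum_i\sigma_ie^{-(i+1)}\le120u.\tag{C.4}$$

Substitute (C.2)–(C.4) into (C.1). The coefficients of $\mathbb E\kappa^*$ and $\mathbb E\,i_Q$ are negative, so these terms can be dropped. What remains is $G_j(Q)+120u(j+1)^2+151u$. □

## Appendix D. The lower bound

*Proof of Theorem 5.* Set

$$\rho=\sqrt{\min\Big\{C,\frac{T}{2(L+P)}\Big\}},\qquad m=\Big\lceil\frac C\rho\Big\rceil,\qquad \bar N=C+m,\qquad d=\Big\lfloor\log\frac{\bar N}m\Big\rfloor,\qquad p=\Big\lfloor\frac Pm\Big\rfloor .$$

Then $\rho\ge1$, $m\le C$, and $\max\{2,1+\rho/2\}\le\bar N/m\le2\rho$. It follows that

$$1\le d\le2\rho,\qquad \Lambda\le\log(2+2\rho^2)\le10d,\qquad pm\ge P/2.$$

Since $D\le2P$, it suffices to prove regret $\Omega(\max\{\sqrt{PLd},\,Pd\})$.

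We draw independent uniform requests from $\bar N$ objects and divide them into $p$ phases. On each such request, any policy has conditional expected miss volume at least $m/\bar N$. In each phase the comparator holds a fixed set of $C$ of these objects, so it fetches at most $pm\le P$ in total.

If the phases end before round $T$, we repeat an object held by the comparator, which cannot reduce the regret. By averaging, it is enough to bound the expected regret.

**Case $L\ge Pd$.** Let $a=\lfloor L/(Pd)\rfloor\ge L/(2Pd)$. A phase consists of $d$ stages of $a\bar N$ requests. The total length is at most $L\bar N/m\le2\rho L\le T$.

In each phase, the comparator omits the $m$ least requested objects. It always has at most $mda$ misses per phase, and so at most $L$ overall. The policy has at least $mda$ expected misses per phase.

To bound the comparator's expected misses, run a knockout tournament on $m2^d\le\bar N$ of the objects. In each stage, pair the survivors and keep from each pair the one requested less often in that stage, breaking ties at random. After $d$ stages, $m$ objects survive.

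The difference $Y$ of the two counts in a pair is a sum of independent symmetric variables in $\{-1,0,1\}$. Its variance is $v=2a$, and $\mathbb EY^4\le v+3v^2\le4v^2$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt{2a}}2 .$$

So the smaller count has expectation at most $a-\sqrt{2a}/4$.

Given the history up to the end of a stage, all its survivors are equally likely to survive the later stages. The $m$ final survivors therefore receive at most $md(a-\sqrt{2a}/4)$ requests in the phase, in expectation. The comparator's misses are no larger. The expected regret is at least

$$\frac{pmd\sqrt{2a}}4\ge\frac{\sqrt{PLd}}8 .$$

**Case $L<Pd$.** We adapt the classical coupon-collector argument for paging; compare [13]. A phase ends once $C$ distinct objects have been requested in it, and the sequence is cut at round $T$ if necessary. The comparator holds the objects of the current phase and never misses.

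Before truncation, the total length $\tau$ of the $p$ phases is a sum of independent geometric variables. Hence

$$\mathbb E\tau=p\bar N\sum_{i=m+1}^{\bar N}\frac1i\ge\frac{p\bar Nd}2,\qquad \mathbb E\tau^2\le2(\mathbb E\tau)^2 .$$

By the Paley–Zygmund inequality, $\Pr(\tau\ge\mathbb E\tau/2)\ge1/8$. The event $t\le\tau$ is determined by the first $t-1$ requests. The expected regret is therefore at least

$$\frac m{\bar N}\,\mathbb E\min\{\tau,T\}\ \ge\ \frac18\min\Big\{\frac{pmd}4,\ \frac T{2\rho}\Big\}\ \ge\ \frac{Pd}{64},$$

where the last step uses $T/(2\rho)\ge P\rho\ge Pd/2$. □
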